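# When Do Sinkhorn AutoEncoders Match Their Prior?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn AutoEncoder matches its codes to a prior through a debiased entropic transport loss computed on minibatches. Its authors expected a well-chosen regularization $\varepsilon$ to make this loss reliable, but found that it fails for high-dimensional Gaussian priors. We determine when it succeeds and what it learns otherwise.

For a broad class of priors in growing dimension $k$, there is a sharp threshold in the batch size $M$: the quantity $\varepsilon\log M$ must exceed the entropic cost of transporting the prior to itself. For the Gaussian prior we find the variance of all near-minimizers, over all distributions and in every joint scaling of $k$, $M$ and $\varepsilon$. When $M$ is proportional to $k$, the best $\varepsilon$ recovers the fraction $M/(M+ek)$ of the prior variance. We also bound the variance of the codes at every stationary point of training, in every dimension and for all data.

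## 1 INTRODUCTION

A generative autoencoder trains its decoder on encoded data and then runs it on samples from a prior $P_Z$. It can only work if the law $Q_Z$ of the codes, called the aggregated posterior, is close to $P_Z$. Wasserstein AutoEncoders (Tolstikhin et al., 2018) encourage this with a penalty in latent space.

Patrini et al. (2019) proved that the Wasserstein distance is an exact penalty for this purpose. Their Sinkhorn AutoEncoder (SAE) replaces it by a Sinkhorn divergence between two minibatches. They argued that a suitable $\varepsilon$ keeps this loss close to the Wasserstein distance while making it easy to estimate. With a Gaussian prior on CelebA, however, the codes shrank and the generated images were poor. They offered a heuristic explanation based on concentration of measure. It remained open how large the effect is and whether any $\varepsilon$ removes it. We answer both questions.

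First, we find the critical batch size for a class of priors that includes product measures, uniform measures on spheres and all isotropic log-concave measures. A batch of size $M$ can remove at most $\varepsilon\log M$ of entropic bias. Prior matching fails when the true bias is larger and succeeds when it is smaller.

Second, for the Gaussian prior we compute the optimal variance in closed form, with no parametric assumption on $Q_Z$. It is not monotone in $\varepsilon$, and moderate regularization is worse than none.

Third, we show that the reconstruction error does not prevent the collapse. At every stationary point of training the total variance of the codes is $O((1+\varepsilon)\log M)$, however many latent dimensions are available.

## 2 PRINCIPLES OF MINIBATCH PRIOR MATCHING

### 2.1 SINKHORN DIVERGENCES

The latent space is $\mathbb R^k$, and all distributions have finite second moment. For $\varepsilon\ge0$ let

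$$\tilde S_\varepsilon(\mu,\nu)=\min_{\Gamma\in\Pi(\mu,\nu)}\ \mathbb E_\Gamma\|X-Y\|^2+\varepsilon\,\mathrm{KL}(\Gamma,\mu\otimes\nu),$$

$$S_\varepsilon(\mu,\nu)=\tilde S_\varepsilon(\mu,\nu)-\tfrac12\tilde S_\varepsilon(\mu,\mu)-\tfrac12\tilde S_\varepsilon(\nu,\nu).$$

We call $\tilde S_\varepsilon(\mu,\mu)$ the *self-cost* of $\mu$.

For $\varepsilon>0$ the optimal coupling is unique. Its density with respect to $\mu\otimes\nu$ is $\exp((f(x)+g(y)-\|x-y\|^2)/\varepsilon)$ for some integrable $f,g$ (Nutz, 2021). If $\mu=\nu$ we may take $f=g=:f_\mu$, and the self-cost is $2\int f_\mu\,d\mu$.

### 2.2 THE MINIBATCH OBJECTIVE

Let $\hat Q_Z$ and $\hat P_Z$ be independent empirical measures, each of $M\ge2$ i.i.d. points. Stochastic gradient training of an SAE with encoder $Q$, decoder $G$ and weight $\beta>0$ targets

$$\mathbb E_{X\sim P_X}\|X-G(Q(X))\|^2+\beta L(Q_Z),\qquad L(Q_Z):=\mathbb E\,S_\varepsilon(\hat Q_Z,\hat P_Z).\tag{1}$$

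The case $\varepsilon=0$ is the Hungarian AutoEncoder.

If $P_X$ is non-atomic, the infimum of (1) over all neural networks is $\beta\inf L$ (Appendix E). Nearly optimal autoencoders therefore nearly minimize $L$ over all distributions. This is the problem we study.

### 2.3 THE CRITICAL BATCH SIZE

Fix $\varepsilon>0$. We call a sequence of centered priors on $\mathbb R^k$, $k\to\infty$, *regular* if, for $Y\sim P_Z$,

$$\mathbb E\|Y\|^4=O(k^2)\qquad\text{and}\qquad \omega:=\mathbb E\,|f_{P_Z}(Y)-\mathbb Ef_{P_Z}(Y)|=o(k).$$

Appendix C verifies this for products of a fixed centered law with finite fourth moment, for the uniform law on the sphere of radius $\sqrt k$, and for all isotropic log-concave laws.

**Theorem 2.1.** *Let the priors be regular, let $M$ depend on $k$, and put*

$$\Delta=\tilde S_\varepsilon(P_Z,P_Z)-\varepsilon\log M.$$

*Let $Q_Z$ be any sequence with $L(Q_Z)\le\inf L+o(k)$.*

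*(a) If $\limsup\Delta/k<0$, then $L(P_Z)=o(k)$, so the prior is optimal up to $o(k)$. Moreover $S_\varepsilon(Q_Z,P_Z)=o(k)$.*

*(b) If $\liminf\Delta/k>0$, there is $c>0$ such that, for large $k$,*

$$L(P_Z)\ge\inf L+ck\qquad\text{and}\qquad W_2^2(Q_Z,P_Z)\ge ck.$$

The proof, in Appendices A–C, has three ingredients.

i.) A batch can be coupled to itself by the identity at cost $\varepsilon\log M$. When $\Delta>0$ this is almost optimal, even after a slight contraction of the batch. The debiasing term then offers no resistance to contraction.

ii.) A coupling of two independent batches carries at most $\log M$ nats. Its expected transport cost is therefore at least $\Delta$, and contraction lowers that cost.

iii.) When $\Delta<0$, the population coupling can be reproduced on a pair of batches. We prove this with a rounding lemma whose error is multiplicative, uniformly in $\varepsilon$.

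## 3 CLOSED FORM FOR THE GAUSSIAN PRIOR

Let $P_Z=\mathcal N(0,I_k)$. Define the variance per coordinate of the codes by

$$v(Q_Z)=\tfrac1k\,\mathbb E\|Z-\mathbb EZ\|^2,\qquad Z\sim Q_Z.$$

We measure the loss relative to the constant code, $\mathcal L(Q_Z)=L(Q_Z)-L(\delta_0)$, so that $\inf\mathcal L\le0$. A sequence is *near-optimal* if $\mathcal L(Q_Z)\le(1-o(1))\inf\mathcal L$.

Put $R=(\log M)/k$ and $I(\rho)=-\frac12\log(1-\rho^2)$. Define $\rho_c\in(0,1)$ and $\varepsilon_c$ by

$$R=I(\rho_c)+\frac{\rho_c}{1+\rho_c},\qquad \varepsilon_c=\frac{2(1-\rho_c^2)}{\rho_c}.\tag{2}$$

**Theorem 3.1.** *Let $k,M\to\infty$, let $\varepsilon$ depend on them, and let $Q_Z$ be near-optimal.*

*(a) If $\varepsilon$ stays bounded, then $v(Q_Z)-v^*\to0$, where*

$$v^*=\min\Big\{1,\ \max\Big\{\frac{\varepsilon}{\varepsilon_c},\ 1-\max\Big(\frac\varepsilon2,\ M^{-2/k}\Big)\Big\}\Big\}.\tag{3}$$

*If $(R,\varepsilon)$ stays away from $(0,2)$, then also $v(Q_Z)/v^*\to1$.*

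*(b) If $\varepsilon\to\infty$ and $\varepsilon<2M$, then $v(Q_Z)-v^*\to0$, where $v^*\in(0,1)$ solves*

$$v^*+\frac{\varepsilon}{2M}\exp\Big(\frac{2kv^*}{\varepsilon}\Big)=1.\tag{4}$$

*If $\limsup\varepsilon/(2M)<1$, then also $v(Q_Z)/v^*\to1$.*

*(c) If $\varepsilon\ge2M$, then $\delta_0$ is the unique minimizer of $L$. This holds for every $k$ and $M$.*

Every sequence of parameters has a subsequence of one of these types. The proof is in Appendix D. Formula (3) describes four phases.

| Range of $\varepsilon$ | $v^*$ | Behaviour |
|---|---|---|
| $0$ to $2M^{-2/k}$ | $1-M^{-2/k}$ | as for Hungarian matching |
| $2M^{-2/k}$ to $2\varepsilon_c/(2+\varepsilon_c)$ | $1-\varepsilon/2$ | as without debiasing |
| $2\varepsilon_c/(2+\varepsilon_c)$ to $\varepsilon_c$ | $\varepsilon/\varepsilon_c$ | $\mathcal N(0,v^*I_k)$ has self-cost $\varepsilon\log M$ |
| above $\varepsilon_c$ | $1$ | no collapse |

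We draw four consequences.

i.) *Moderate regularization is harmful.* Suppose that $\log M=o(k)$ and $\varepsilon$ is fixed. The total variance $kv(Q_Z)$ is asymptotic to $2\log M$ if $\varepsilon<2$, and to $\frac\varepsilon2\log M$ if $\varepsilon>2$. It drops by half as $\varepsilon$ crosses $2$.

ii.) *The useful range of $\varepsilon$.* If $\log M=o(k)$, then $v(Q_Z)\to1$ if and only if

$$\varepsilon=o(M)\qquad\text{and}\qquad\liminf\ \frac{\varepsilon}{2k}\log\frac M\varepsilon\ge1.$$

iii.) *No $\varepsilon$ works for batches of linear size.* If $M/k$ converges in $(0,\infty)$, every choice of $\varepsilon$ gives

$$v(Q_Z)\le\frac{M}{M+ek}+o(1),$$

where $e$ is Euler's number. Equality holds at $\varepsilon=2kM/(M+ek)$.

iv.) *Debiasing costs exponentially many samples.* Fix $\varepsilon=2(1-\rho^2)/\rho$ and draw two samples from $P_Z$. The plug-in value of $\tilde S_\varepsilon$ has bias $o(k)$ above the threshold $R=I(\rho)$. For $S_\varepsilon$ the threshold is $R=I(\rho)+\rho/(1+\rho)$. Below its threshold, each bias has order $k$.

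## 4 STATIONARY POINTS OF TRAINING

Suppose that the encoder ends, and the decoder begins, with an unconstrained affine layer. We can replace the code $Z$ by $\mathbb EZ+t(Z-\mathbb EZ)$ and undo this change in the decoder. The reconstruction error stays the same. Write $Q_Z^t$ for the law of the new code. Every stationary point or local minimizer of (1) then satisfies

$$L(Q_Z^t)\ge L(Q_Z)-o(1-t)\qquad\text{as }t\uparrow1.\tag{5}$$

The implementation of Patrini et al. uses the *sharp* loss $\bar L$. It has the same three couplings as $L$, but omits the entropy terms from their values. Scaling the codes towards zero shows that any global minimizer of the resulting objective has $\bar L(Q_Z)\le\bar L(\delta_0)$.

**Theorem 4.1.** *Let $k\ge1$, $M\ge2$ and $\varepsilon\ge0$. Suppose that $\mathbb E_{Y\sim P_Z}e^{\langle z,Y\rangle}\le e^{\|z\|^2/2}$ for all $z$.*

*(a) If (5) holds, then*

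$$k\,v(Q_Z)\le\min\Big\{\tfrac12\big(1+\sqrt{1+\varepsilon}\big)^2\log M,\ 4M\Big\}.$$

*For the Gaussian prior and $\varepsilon=0$, also $v(Q_Z)\le1-M^{-2/k}$.*

*(b) If $\bar L(Q_Z)\le\bar L(\delta_0)$, then $k\,v(Q_Z)\le\min\{(8+\varepsilon)\log M,\ 8M\}$.*

These bounds do not depend on the data, on $\beta$ or on the remaining layers. The proof is in Appendix E.

## 5 RELATED WORK

Bellemare et al. (2017) showed that a sample Wasserstein loss can have the wrong minimizer, and Stanczuk et al. (2021) studied such false minima in generative models. Fatras et al. (2021) analyzed minibatch losses and noted their tendency to shrink the target. Boïté et al. (2026) proved convergence rates for expected batch couplings. The closest antecedent of our question is the numerical study of Gaussian batches in the last appendix of Patrini et al. (2019). We know of no earlier sharp threshold or variance formula for the debiased loss in growing dimension.

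Positivity of $S_\varepsilon$ is due to Feydy et al. (2019), whose kernel argument we reuse. Genevay et al. (2019), Mena and Niles-Weed (2019) and Rigollet and Stromme (2025) bound the sampling error of entropic transport from above. Their constants grow exponentially in the dimension or in the ratio of squared diameter to $\varepsilon$. Theorem 2.1 gives the exact exponent for the divergence between two samples from the same law.

Two of the four phases in (3) have classical origins. The value $1-\varepsilon/2$ is the deconvolution of Rigollet and Weed (2018), and Gaussian population formulas appear in Janati et al. (2020). The value $1-M^{-2/k}$ is the reproduction variance of Gaussian rate–distortion theory (Cover and Thomas, 2006). Transport under an information constraint is studied by Bai et al. (2023).

Our truncation of coupling densities follows the soft-covering method (Cuff, 2013). Rounding with additive error is due to Altschuler et al. (2017). Related condensation effects occur in the random energy model (Derrida, 1981) and in kernel density estimation (Biroli and Mézard, 2024). The separate role of the diagonal in large kernel matrices goes back to El Karoui (2010).

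## 6 COMPARISON WITH REPORTED EXPERIMENTS

We ran no new experiments. Patrini et al. trained the Hungarian AutoEncoder with $M=128$, using architectures similar to those of Tolstikhin et al. The latter take $k=8$ for MNIST and $k=64$ for CelebA. With these dimensions, Theorem 4.1 gives $v(Q_Z)<0.71$ and $v(Q_Z)<0.15$ respectively. This is consistent with the reported results, which are competitive on MNIST and very poor on CelebA.

On CelebA the FID improved from 293 to 58 when the codes were placed on a hypersphere. The uniform law on the sphere of radius $\sqrt k$ also satisfies the hypothesis of Theorem 4.1. A spherical prior alone therefore does not prevent collapse. The protection comes from normalizing the encoder output, which rules out the contraction behind (5).

## 7 CONCLUSION

In high dimension, minibatch Sinkhorn matching needs $\varepsilon\log M$ to exceed the self-cost of the prior. For the Gaussian prior we have determined the variance that it learns in every scaling regime. We have not identified the full law of the minimizers. For the sharp loss with $\varepsilon>0$, we prove the collapse but not its exact constants.

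## References

- Altschuler, Weed, Rigollet (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*.
- Amos (1974). Computation of modified Bessel functions and their ratios. *Math. Comp.*
- Bai, Wu, Özgür (2023). Information constrained optimal transport: from Talagrand, to Marton, to Cover. *IEEE Trans. Inf. Theory*.
- Bellemare et al. (2017). The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.
- Biroli, Mézard (2024). Kernel density estimators in large dimensions. Preprint.
- Boïté, Delon, Nadjahi (2026). Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174.
- Cover, Thomas (2006). *Elements of Information Theory*. Wiley.
- Cuff (2013). Distributed channel synthesis. *IEEE Trans. Inf. Theory*.
- Derrida (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*.
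- El Karoui (2010). The spectrum of kernel random matrices. *Ann. Statist.*
- Fatras, Zine, Majewski, Flamary, Gribonval, Courty (2021). Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792.
- Feydy, Séjourné, Vialard, Amari, Trouvé, Peyré (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*.
- Genevay, Chizat, Bach, Cuturi, Peyré (2019). Sample complexity of Sinkhorn divergences. *AISTATS*.
- Hornik (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks*.
- Janati, Muzellec, Peyré, Cuturi (2020). Entropic optimal transport between unbalanced Gaussian measures has a closed form. *NeurIPS*.
- Klartag (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.
- Mena, Niles-Weed (2019). Statistical bounds for entropic optimal transport. *NeurIPS*.
- Nutz (2021). *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University.
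- Patrini, van den Berg, Forré, Carioni, Bhargav, Welling, Genewein, Nielsen (2019). Sinkhorn AutoEncoders. *UAI*. arXiv:1810.01118.
- Rigollet, Stromme (2025). On the sample complexity of entropic optimal transport. *Ann. Statist.*
- Rigollet, Weed (2018). Entropic optimal transport is maximum-likelihood deconvolution. *C. R. Math.*
- Stanczuk, Etmann, Kreusser, Schönlieb (2021). Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678.
- Tolstikhin, Bousquet, Gelly, Schölkopf (2018). Wasserstein auto-encoders. *ICLR*.

## A BOUNDS FOR ARBITRARY ENCODERS

From now on we write $P,Q$ for $P_Z,Q_Z$, and $P$ is centered. Let $m_2$ denote the second moment, and put

$$\eta=\varepsilon/2,\qquad \ell=\log M,\qquad v=v(Q),\qquad u=kv/\eta\quad(\eta>0).$$

Define

$$F(\mu,\nu)=\max_{\Gamma\in\Pi(\mu,\nu)}\ \mathbb E_\Gamma\langle X,Y\rangle-\eta\,\mathrm{KL}(\Gamma,\mu\otimes\nu).$$

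Then $\tilde S_\varepsilon(\mu,\nu)=m_2(\mu)+m_2(\nu)-2F(\mu,\nu)$, and

$$\mathcal L(Q)=A(Q)-2B(Q),\qquad A(Q)=\mathbb EF(\hat Q,\hat Q),\qquad B(Q)=\mathbb EF(\hat Q,\hat P).$$

For two batches $(z_i)$ and $(y_j)$, the value $F$ is the maximum of $\operatorname{av}(p_{ij}\langle z_i,y_j\rangle-\eta\,p_{ij}\log p_{ij})$. Here $\operatorname{av}$ averages over all entries, and $p\ge0$ has all row and column averages equal to one. Since $p_{ij}\le M$, the KL term is at most $\ell$.

The value $F$ is the inner product of the means plus $F_0$, its value on the centered measures. The product coupling shows that $F_0\ge0$. Thus $B=\mathbb EF_0(\hat Q,\hat P)\ge0$, and centering $Q$ lowers $\mathcal L$ by $\|\mathbb EZ\|^2$. In lower bounds on $\mathcal L$ we may therefore assume that $Q$ is centered.

Coupling the samples of $Q$ and $Q'$ and applying Cauchy–Schwarz gives

$$|A(Q)-A(Q')|+2|B(Q)-B(Q')|\le W_2(Q,Q')\big(\sqrt{m_2(Q)}+\sqrt{m_2(Q')}+2\sqrt{m_2(P)}\big).\tag{6}$$

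Finally, for $a\ge0$ and $R\in(0,\infty]$ let

$$\Phi_R(a)=\sup\{a\rho-\eta I(\rho):0\le\rho<1,\ I(\rho)\le R\},\qquad \rho_R=\sqrt{1-e^{-2R}}.$$

**Lemma A.1.** *Let $\Gamma$ be optimal for $(\hat Q,\hat P)$. Put $T=\mathbb E\int\langle z,y\rangle\,d\Gamma$ and $J=\mathbb E\,\mathrm{KL}(\Gamma,\hat Q\otimes\hat P)\le\ell$, so that $B(Q)=T-\eta J$.*

*(i) The measure $\mathbb E\Gamma$ couples $Q$ and $P$, and $\mathrm{KL}(\mathbb E\Gamma,Q\otimes P)\le J$. Hence $B(Q)\le F(Q,P)$.*

*(ii) If $P$ satisfies the hypothesis of Theorem 4.1, then $T\le\sqrt{2Jkv}$.*

*(iii) If $P=\mathcal N(0,I_k)$ and $kI(\rho)=J$ with $\rho\ge0$, then $T\le k\sqrt v\,\rho$. Hence $B(Q)\le k\Phi_R(\sqrt v)$.*

*Proof.* Part (i) is joint convexity of KL, since $\mathbb E(\hat Q\otimes\hat P)=Q\otimes P$.

Translating $Q$ changes neither $T$ nor $J$, so let $Q$ be centered and $(Z,Y)\sim\mathbb E\Gamma$. The entropy variational inequality, applied given $Z$, yields $tT\le J+t^2kv/2$ for all $t>0$. This proves (ii).

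For (iii), let $D=\frac1k\mathbb E\|Y-\mathbb E[Y|Z]\|^2$. The Gaussian rate–distortion bound gives $J\ge\frac k2\log(1/D)$. So $\mathbb E\|\mathbb E[Y|Z]\|^2=k(1-D)\le k\rho^2$. Apply Cauchy–Schwarz to $T=\mathbb E\langle Z,\mathbb E[Y|Z]\rangle$. ∎

**Lemma A.2.** *Every boundedly supported $\mu$ satisfies $F(\mu,\mu)\ge k\Phi_\infty(m_2(\mu)/k)$. Every centered $Q$ satisfies*

$$A(Q)\ge k\max\{\Phi_\infty(v),\ v-\eta R\},\tag{7}$$

$$A(Q)\ge kv/M+k\Phi_\infty\big((1-1/M)v\big),\tag{8}$$

$$A(Q)\ge\eta\log\big(1+(e^u-1)/M\big)\qquad(\eta>0).\tag{9}$$

*Proof.* The case $\eta=0$ is immediate. Otherwise rescale to $\eta=1$. The optimal self-coupling of $\mu$ has a density $a(x)a(y)e^{\langle x,y\rangle}$, and $F(\mu,\mu)=-2\int\log a\,d\mu$.

For $\xi\sim\mathcal N(0,I_k)$ put $h(\xi)=\int e^{\langle\xi,x\rangle-\|x\|^2/2}a(x)\,d\mu(x)$, so that $\mathbb Eh^2=1$. Let $g$ be the density of $\mathcal N(0,(1+\rho)I_k)$ relative to $\mathcal N(0,I_k)$, so that $\mathbb Eg^2=e^{kI(\rho)}$. Then

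$$\int e^{\rho\|x\|^2/2}a(x)\,d\mu(x)=\mathbb E[gh]\le e^{kI(\rho)/2}.$$

Jensen's inequality gives $F(\mu,\mu)\ge\rho\,m_2(\mu)-kI(\rho)$, which is the first claim. Applying this to $\hat Q$ gives the first bound in (7). Applying it to the centered batch gives (8).

Now take the coupling with total mass $d$ on the diagonal, uniform on the diagonal and uniform off it. Its expected value is

$$d\,kv-\eta\,\mathrm{KL}\big(\mathrm{Ber}(d),\mathrm{Ber}(1/M)\big).$$

Taking $d=1$ completes (7), and optimizing over $d$ gives (9). ∎

## B FROM POPULATION COUPLINGS TO MINIBATCH COUPLINGS

Let $\psi(p)=p\log p-p+1\ge0$.

**Lemma B.1 (rounding).** *Let $\tilde C_{ij}=\langle z_i-\bar z,y_j-\bar y\rangle$. Suppose that $p\ge0$ has all row and column averages at most $1+\delta$, and that $\operatorname{av}p\ge1-\delta'$. Then*

$$(1+2\delta+\delta')F_0\ge\operatorname{av}\big(p\tilde C-\eta\,\psi(p)\big).$$

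*Proof.* By scaling and continuity, assume $\eta=1$. The optimal matrix is $e^{H}$, where $H_{ij}=\tilde C_{ij}+f_i+g_j$.

Let $-\tau_i$ and $-\tau_j'$ be the row and column averages of $H$. Those of $e^H$ equal one, so $\tau_i,\tau_j'\ge0$ by Jensen's inequality. Since $\tilde C$ has zero row and column averages, both $(\tau_i)$ and $(\tau_j')$ have mean $-\bar f-\bar g=F_0$, and

$$\tilde C_{ij}=H_{ij}+\tau_i+\tau_j'-F_0.$$

Young's inequality gives $pH-\psi(p)\le e^H-1$, and the right side averages to zero. Hence

$$\operatorname{av}\big(p\tilde C-\psi(p)\big)\le\operatorname{av}\big(p_{ij}(\tau_i+\tau_j'-F_0)\big)\le2(1+\delta)F_0-(1-\delta')F_0.\qquad∎$$

**Lemma B.2.** *Let $\Gamma$ couple $X\sim\mu$ and $Y\sim P$, with density $p$ and $J=\mathrm{KL}(\Gamma,\mu\otimes P)$. Let $Q$ be the law of a centered vector $z(X)$, and put*

$$C=\langle z(X),Y\rangle,\qquad K=M/\ell^4,\qquad\zeta=\Gamma(p>K).$$

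*If $M$ exceeds an absolute constant, then*

$$\Big(1+\frac3\ell+\zeta\Big)B(Q)\ge\Big(1-\frac1M\Big)^2\Big(\mathbb E_\Gamma C-\sqrt{\zeta\,\mathbb E_\Gamma C^2}\Big)-\eta J-\frac{\sqrt J}{M}\|C\|_{L^4(\mu\otimes P)}.$$

*Proof.* Draw independent batches and set $p_{ij}=\min\{p(X_i,Y_j),K\}$.

Given $X_i$, row $i$ consists of i.i.d. variables in $[0,K]$ with mean at most one. The same holds for columns. Each of the $M$ cyclic diagonals consists of i.i.d. variables with mean in $[1-\zeta,1]$. By Chernoff's bound, Lemma B.1 applies with $\delta=1/\ell$ and $\delta'=\zeta+1/\ell$, outside an event $E$ of probability at most $3Me^{-\ell^2/3}$. On $E$ we use $F_0\ge0$. This gives

$$(1+3/\ell+\zeta)B(Q)\ge\mathbb E[p_{11}\tilde C_{11}]-\eta\,\mathbb E\psi(p_{11})-\mathbb E\big[1_E\,|\operatorname{av}((p-1)\tilde C)|\big].$$

The other sample points are independent and centered, so the first term equals $(1-1/M)^2\,\mathbb E[p_{11}C_{11}]$. Also $\mathbb E[p_{11}C_{11}]\ge\mathbb E_\Gamma C-\sqrt{\zeta\,\mathbb E_\Gamma C^2}$. Since $K\ge1$, we have $\mathbb E\psi(p_{11})\le J$.

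For the last term, note that $(p-1)^2\le2K\psi(p)$ on $[0,K]$ and that $\operatorname{av}\tilde C^2\le\operatorname{av}C^2$. Hölder's inequality bounds the term by $\sqrt{2KJ}\,\|C\|_4\,\mathbb P(E)^{1/4}$. For large $M$ this is at most $\sqrt J\,\|C\|_4/M$. ∎

## C PROOF OF THE THRESHOLD THEOREM

Let $c(x,y)=\|x-y\|^2$ and $\varepsilon>0$. The entropy variational inequality gives, for integrable $f$ and $g$,

$$\tilde S_\varepsilon(\mu,\nu)\ge\int f\,d\mu+\int g\,d\nu-\varepsilon\log\iint e^{(f\oplus g-c)/\varepsilon}d\mu\,d\nu.\tag{10}$$

The kernel $e^{-c/\varepsilon}$ is the convolution square of a positive Gaussian function. As in Feydy et al. (2019), Cauchy–Schwarz yields

$$\iint e^{(f_\mu\oplus f_\nu-c)/\varepsilon}d\mu\,d\nu\le1.\tag{11}$$

With (10) this gives $S_\varepsilon\ge0$. Taking $(\mu,\nu)=(\hat Q,Q)$ in (11) and using Jensen's inequality gives $\int f_{\hat Q}\,d\hat Q\le\int f_Q\,d\hat Q$. So sampling lowers the expected self-cost. With Lemma A.1(i) we obtain

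$$L(Q)\ge S_\varepsilon(Q,P)\ge0.\tag{12}$$

Write $f=f_P$, $\sigma=\tilde S_\varepsilon(P,P)$ and $m=m_2(P)$. The product coupling gives $\sigma\le2m=O(k)$. Let $\Gamma$ be the optimal self-coupling of $P$, with density $p$.

**Lemma C.1.** *If $0<s\le1$ and $Q$ is the law of $\sqrt s\,Y$ for $Y\sim P$, then*

$$\mathbb E\,\tilde S_\varepsilon(\hat Q,\hat Q)\ge\min\{s\sigma,\varepsilon\ell\}-\omega-\varepsilon\log2.$$

*Proof.* Apply (10) with both potentials equal to $\min\{sf(Y_i),\varepsilon\ell/2\}$ at the point $\sqrt s\,Y_i$. The diagonal terms contribute at most one to the double integral. The other terms contribute at most $\iint p^s\,dP\,dP\le1$ in expectation. By Jensen's inequality, the expected self-cost is at least $\mathbb E\min\{2sf(Y),\varepsilon\ell\}-\varepsilon\log2$. Conclude with $\mathbb E(s\sigma-2sf(Y))_+=s\omega$. ∎

*Proof of Theorem 2.1(a).* For large $k$ we have $\varepsilon\log K-\sigma\ge c'k$ with some $c'>0$. Since $\varepsilon\log p\le f\oplus f$, Markov's inequality gives $\zeta\le2\omega/(c'k)\to0$.

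Apply Lemma B.2 with $z(x)=x$. We have $J\le\sigma/\varepsilon=O(k)$, $\mathbb E_\Gamma C^2=O(k^2)$ and $\|C\|_4=O(k)$, while $M$ is at least exponential in $k$. Thus $B(P)\ge F(P,P)-o(k)$. Equivalently, two independent batches satisfy $\mathbb E\,\tilde S_\varepsilon(\hat P',\hat P)\le\sigma+o(k)$.

Lemma C.1 with $s=1$ now gives $L(P)=o(k)$. The remaining claims follow from (12). ∎

*Proof of Theorem 2.1(b).* Put $t=\Delta/(4m)\le\frac12$, and let $Q$ be the law of $(1-t)Y$. Then $(1-t)^2\sigma\ge\sigma-4tm=\varepsilon\ell$. Lemma C.1 and the identity coupling give

$$\mathbb E\,\tilde S_\varepsilon(\hat Q,\hat Q)\ge\varepsilon\ell-\omega-\varepsilon\log2,\qquad \mathbb E\,\tilde S_\varepsilon(\hat P,\hat P)\le\varepsilon\ell.$$

By Lemma A.1(i), the optimal coupling of independent batches $\hat P',\hat P$ has expected transport cost at least $\sigma-\varepsilon\ell=\Delta$. Keep this coupling and contract the first batch. The identity

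$$\|(1-t)x-y\|^2=(1-t)\|x-y\|^2-t(1-t)\|x\|^2+t\|y\|^2$$

shows that the expected cost falls by at least $t\Delta-t^2m$. Therefore

$$L(P)-L(Q)\ge\frac{3\Delta^2}{16m}-\frac{\omega+\varepsilon\log2}{2}.$$

The right side has order $k$. The claim about $W_2$ follows from (6). ∎

*Examples of regular priors.* For a product prior, $f(Y)$ is a sum of i.i.d. integrable terms. Hence $\omega=o(k)$.

Next suppose that $P$ satisfies a Poincaré inequality with constant $C_P$. By (11) with $\mu=\delta_x$, the formula $f(x)=-\varepsilon\log\int e^{(f(y)-c(x,y))/\varepsilon}dP(y)$ is finite for all $x$. It is therefore smooth, with $\nabla f(x)=2\,\mathbb E_\Gamma[X-Y\mid X=x]$. Consequently $\omega^2\le4C_P\sigma$.

The sphere of radius $\sqrt k$ has $C_P=O(1)$. Isotropic log-concave laws have $C_P=O(\log k)$ (Klartag, 2023). All these examples satisfy the fourth moment condition.

## D PROOF FOR THE GAUSSIAN PRIOR

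### D.1 SPHERICAL CODES

Let $U_v$ be the uniform law on the sphere of radius $r=\sqrt{kv}$.

**Lemma D.1.** *As $k,M\to\infty$, uniformly in $v$ and $\eta$,*

$$B(U_v)\ge(1-o(1))\,k\Phi_R(\sqrt v).\tag{13}$$

*Moreover,*

$$A(U_v)\le k\max\{\Phi_\infty(v),v-\eta R\}+v+\eta\log2,\tag{14}$$

$$A(U_v)\le\frac{\eta u^2}{2(k-1)}+\frac\eta M(e^u-1)\qquad(\eta>0).\tag{15}$$

*Proof.* Let $\Gamma$ couple two standard Gaussian vectors with correlation $\rho$, and let $z(X)=rX/\|X\|$. Suppose that $J=kI(\rho)\le\ell-\ell^{3/4}$.

Under $\Gamma$, the variable $\log p$ has mean $J$ and variance $k\rho^2\le2\ell$. For large $M$, Chebyshev's inequality gives $\zeta\le4k\rho^2\ell^{-3/2}=o(1)$. We also have

$$\mathbb E_\Gamma C=r\rho\,\mathbb E\|X\|,\qquad\mathbb E_\Gamma C^2\le r^2(1+2\ell),\qquad\|C\|_4=3^{1/4}r,\qquad J\le2\ell k\rho^2.$$

For the last bound, use $I(\rho)\le\rho^2$ if $\rho^2\le\frac12$, and $J\le\ell$ otherwise. Both error terms in Lemma B.2 are thus $o(r\rho\sqrt k)$.

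Hence there is $t\to1$, depending only on $k$ and $M$, such that $t^2\ell\le\ell-\ell^{3/4}$ and

$$B(U_v)\ge t\,k\big(t\sqrt v\,\rho-\eta I(\rho)\big)$$

for all such $\rho$. Take $\rho=t\rho_*$, where $\rho_*$ attains $\Phi_R(\sqrt v)$. Since $I(t\rho_*)\le t^2I(\rho_*)$, we obtain (13) with the factor $t^3$.

For the upper bounds assume $\eta>0$, as (14) is immediate at $\eta=0$. Let $\alpha(u)=\mathbb Ee^{u\Theta_1}\ge1$, where $\Theta$ is uniform on the unit sphere. Dropping the marginal constraints and using Jensen's inequality gives

$$A(U_v)\le\eta\log\big((1-1/M)\,\alpha(u)+e^u/M\big).$$

We use a standard Bessel estimate (cf. Amos, 1974). Since $\alpha''+\frac{k-1}u\alpha'=\alpha$, the function $q=\alpha'/\alpha$ satisfies $q'=1-q^2-\frac{k-1}uq$. Log-convexity gives $q'\ge0$, so $(k-1)I'(q)\le u$. Integrating,

$$\log\alpha(u)\le\max_\rho\{u\rho-(k-1)I(\rho)\}.$$

This implies $\eta\log\alpha\le k\Phi_\infty(v)+v$ and $\log\alpha\le u^2/(2(k-1))$, which give (14) and (15). ∎

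### D.2 PASSING TO THE LIMIT

**Lemma D.2.** *Let $g_n$ be convex on $[0,\infty)$, with $\liminf g_n\ge g$ pointwise. Suppose that $g$ attains its finite minimum exactly on $[s_-,s_+]$. Suppose also that $\limsup g_n(s_n)\le\min g$ for some $s_n$ converging to a point of that interval. Then every sequence $t_n$ with $\limsup g_n(t_n)\le\min g$ approaches the interval.*

*Proof.* If $t_n\ge t>s_+$ along a subsequence, convexity gives $g_n(t)\le\max\{g_n(s_n),g_n(t_n)\}$ for large $n$. Then $g(t)\le\min g$, a contradiction. The argument below $s_-$ is the same. ∎

In each regime we choose a unit $w>0$ for the loss and a variable $s$ proportional to $v$. We let $g_n$ be the largest convex function with $g_n(s(Q))\le\mathcal L(Q)/w$ for all $Q$. Convex lower bounds on $\mathcal L$ supply $g$, and a spherical code supplies $s_n$. The lemma then applies to $t_n=s(Q)$ for every near-optimal $Q$.

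It suffices to argue along subsequences on which all parameters converge in $[0,\infty]$.

### D.3 BOUNDED REGULARIZATION

Lemma A.1(iii) and (7) give

$$\mathcal L(Q)\ge k\lambda(v),\qquad\lambda(v)=\max\{\Phi_\infty(v),v-\eta R\}-2\Phi_R(\sqrt v).$$

We first show that $\lambda$ is strictly convex with minimizer (3). If $\eta=0$, then $\lambda(v)=v-2\rho_R\sqrt v$ and this is clear.

For $\eta>0$, define $\rho(a)\in[0,1)$ by $\eta\rho/(1-\rho^2)=a$. Then $\Phi_R'(a)=\min\{\rho(a),\rho_R\}$, and

$$v-\Phi_\infty(v)=\eta\Big(I(\rho(v))+\frac{\rho(v)}{1+\rho(v)}\Big).\tag{16}$$

By (2), the maximum in $\lambda$ switches branches at $v_c=\varepsilon/\varepsilon_c$. Thus

$$\lambda'(v)=\begin{cases}\rho(v)-b(v),&v<v_c,\\1-b(v),&v>v_c,\end{cases}\qquad b(v)=\frac{\min\{\rho(\sqrt v),\rho_R\}}{\sqrt v}.$$

Since $\rho(a)/a=(1-\rho(a)^2)/\eta$, the function $b$ is strictly decreasing. So $\lambda$ is strictly convex.

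For $v<v_c$ we have $\rho(v)<\rho_c<\rho_R$, so $\lambda'(v)$ has the sign of $v-1$. For $v>v_c$ it has the sign of $v-1+\max\{\eta,e^{-2R}\}$. The minimizer is therefore (3).

*Proof of Theorem 3.1(a).* Let $\eta\to\eta_0<\infty$.

If $R\to R_0\in(0,\infty]$, take $w=k$ and $s=v$. By (13) and (14), $\mathcal L(U_v)/k\le\lambda(v)+o(1)$ for fixed $v$. If $R_0<\infty$, then $\lambda$ converges to the same function at $(\eta_0,R_0)$. If $R_0=\infty$, it converges to $\Phi_\infty(v)-2\Phi_\infty(\sqrt v)$ at $\eta_0$, whose derivative has the sign of $v-1$. In both cases the limit has a unique minimizer, which is positive.

If $R\to0$, take $w=\ell$ and $v=Rs$. The maximum in $\lambda$ lies between $(v-\eta R)_+$ and $(v-\eta R)_++\rho_Rv$. Hence

$$\frac{\lambda(Rs)}R\to g(s)=(s-\eta_0)_+-2\max_{0\le t\le\sqrt2}\big(t\sqrt s-\eta_0t^2/2\big).$$

By (13) and (14), $\mathcal L(U_{Rs})/\ell$ has the same limit. We have $g'(s)=1_{s>\eta_0}-\min\{1/\eta_0,\sqrt{2/s}\}$. The set of minimizers is $\{2\}$ if $\eta_0<1$, it is $\{\eta_0\}$ if $\eta_0>1$, and it is $[1,2]$ if $\eta_0=1$.

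In each case Lemma D.2 applies to $v(Q)$. With $g_n=k\lambda/w$ it also applies to $v^*$. This proves both assertions. ∎

### D.4 LARGE REGULARIZATION

Let $\eta\to\infty$ with $\eta<M$. Put $\theta=\eta/M$, $\kappa=\eta/k$ and

$$\Lambda(u)=\theta(e^u-1)+\kappa u^2/2-u.$$

Its minimizer $u^*$ solves $\theta e^{u}+\kappa u=1$, so $v^*=\kappa u^*$ solves (4). Since $I(\rho)\ge\rho^2/2$, Lemma A.1(iii) gives

$$\mathcal L(Q)\ge A(Q)-u.\tag{17}$$

We have $v^*\le1$ and $u^*\le\ell$. The choice $\rho=\sqrt{v^*}/\eta$ is therefore eventually admissible in $\Phi_R$. It gives $2k\Phi_R(\sqrt{v^*})\ge(1-o(1))u^*$. With (13) and (15),

$$\mathcal L(U_{v^*})\le\Lambda(u^*)+o(u^*).\tag{18}$$

When $k$, $M$ and $\eta$ are comparable, neither (8) nor (9) matches this upper bound. The next lemma shows that the diagonal and off-diagonal gains add, for every $Q$.

**Lemma D.3.** *Let $\theta\to\theta_0>0$ and $\kappa\to\kappa_0\in(0,\infty)$. For fixed $b\ge0$ and $D\ge1$, uniformly over centered $Q$,*

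$$A(Q)\ge(\theta_0D+b)u-\theta_0\psi(D)-\frac{b^2}{2\kappa_0}-o(1)(1+u).$$

*Proof.* Let $x=Z/\sqrt\eta$, so that $\mathbb E\|x\|^2=u$. Put $G_{ij}=\langle x_i-\bar x,x_j-\bar x\rangle$ and

$$D'=D+1+3b/\theta_0,\qquad N=\psi(D'),\qquad\gamma=(1-1/M)^2+1/M^2.$$

Let $\mathcal B=\{\|x\|^2\le N\}$ have probability $\pi$, and let $u_2=\mathbb E[\|x\|^21_{\mathcal B^c}]\ge N(1-\pi)$. Since $x$ is centered, $\|\mathbb E[x1_{\mathcal B}]\|^2\le u_2$. Also $u-u_2\le N$. The total variance of $x$ given $\mathcal B$ therefore satisfies

$$\pi^2\operatorname{Var}(x\mid\mathcal B)=\pi(u-u_2)-\|\mathbb E[x1_{\mathcal B}]\|^2\ge u-3u_2.$$

*The test matrix.* On $\mathcal B\times\mathcal B$, let $p_0$ be the density of the optimal self-coupling, at $\eta=1$, of the law of $\sqrt\gamma\,x$ given $\mathcal B$. Set $p_0=1$ elsewhere, and everywhere if $\pi=0$. Then $p_0$ has mean one in each variable.

On $\mathcal B$ we have $p_0(x,y)p_0(x',y')\le e^{4N}p_0(x,y')p_0(x',y)$. Integrating over $x',y'$ gives $p_0\le e^{4N}$.

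Set $p_{ij}=p_0(x_i,x_j)$ for $i\ne j$. Set $p_{ii}=D$ if $x_i\in\mathcal B$, and $p_{ii}=D'$ otherwise.

*Off-diagonal entries.* The only term of $G_{12}$ that involves both $x_1$ and $x_2$ is $\gamma\langle x_1,x_2\rangle$. The other terms integrate to zero against $p_0-1$. Apply the first claim of Lemma A.2 to the centered conditional law, with $\rho=b/\eta$. This gives

$$\eta\,\mathbb E[(p_{12}-1)G_{12}-\psi(p_{12})]\ge b\gamma(u-3u_2)-\eta kI(b/\eta),$$

and $\eta kI(b/\eta)\to b^2/(2\kappa_0)$.

*Diagonal entries.* Since $\mathbb E[G_{11}\mid x_1]\ge(1-1/M)^2\|x_1\|^2$,

$$\mathbb E[(p_{11}-1)G_{11}-\psi(p_{11})]\ge(1-1/M)^2\big((D-1)u+(D'-D)u_2\big)-\psi(D)-u_2.$$

Add these two estimates with weights $1-1/M$ and $\theta$. The terms in $u_2$ cancel in the limit, by the choice of $D'$. As $\operatorname{av}G=0$, we obtain

$$\eta\,\mathbb E\operatorname{av}\big(pG-\psi(p)\big)\ge\big(\theta_0(D-1)+b\big)u-\theta_0\psi(D)-\frac{b^2}{2\kappa_0}-o(1)(1+u).$$

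*Rounding.* The entries of $p$ are bounded by a constant. By Hoeffding's inequality, all row and column averages are within $M^{-1/4}$ of one, outside an event $E$ of probability $O(Me^{-c\sqrt M})$. This bound also holds conditionally on any single $x_i$.

Since $|\operatorname{av}(pG)|=O(\frac1M\sum_i\|x_i\|^2)$, it follows that $\eta\,\mathbb E[1_E|\operatorname{av}(pG)|]=o(1)u$. Use Lemma B.1 off $E$ and $F_0\ge0$ on $E$. Then $\mathbb EF_0(\hat Q,\hat Q)$ obeys the last displayed lower bound. Finally, $A(Q)=\theta u+\mathbb EF_0(\hat Q,\hat Q)$. ∎

*Proof of Theorem 3.1(b).* We use $u=ws$ and the test point $s_n=u^*/w$.

*Case 1: $\theta\to0$.* Put $h=\log(1/\theta)$ and $w=\min\{h,1/\kappa\}$. Let $\kappa w\to a\in[0,1]$ and $h/w\to s_0\in[1,\infty]$. At least one of $a$ and $s_0$ equals one.

By (7), $A/w$ has a convex lower bound that tends to $as^2/2$. If $s>s_0$, then $u-h\sim(s-s_0)w\to\infty$. For each fixed $n\ge1$, the right side of (9) is then eventually at least $n(u-h-\log n)$. By (17) we may therefore take

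$$g(s)=as^2/2-s\quad\text{for }s\le s_0,\qquad g(s)=\infty\quad\text{for }s>s_0.$$

Its unique minimizer is $s=1$.

Clearly $u^*\le w$. For fixed $s<1$ we have $\theta e^{ws}+\kappa ws\le\theta^{1-s}+s$, which is eventually less than one. Hence $u^*/w\to1$. Also $\Lambda(u^*)/w\le\Lambda(ws)/w\to as^2/2-s$. Letting $s\uparrow1$, we see from (18) that the test point has the required value.

*Case 2: $\theta\to\theta_0>0$ and $\kappa\to\infty$.* Take $w=1/\kappa$, so that $s=v$. By (8) and (17) we may take $g(s)=\theta_0s+s^2/2-s$. Equation (4) shows that $v^*$ tends to its minimizer $1-\theta_0$. Moreover $\Lambda(u^*)/w\to\min g$.

*Case 3: $\theta\to\theta_0>0$ and $\kappa\to\kappa_0<\infty$.* Take $w=1$ and

$$g(s)=\theta_0(e^s-1)+\kappa_0s^2/2-s.$$

If $\kappa_0=0$, the lower bound follows from (9) and (17). Otherwise it follows from (17) and Lemma D.3, with $D=e^s$ and $b=\kappa_0s$. The function $g$ is strictly convex and $\Lambda\to g$. Hence $u^*$ tends to its minimizer and $\Lambda(u^*)\to\min g$.

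In all three cases, (18) and Lemma D.2 show that $u/w$ and $u^*/w$ have the same limit. This limit is positive unless $\theta_0=1$. Since $v=\kappa u$ and $\kappa w$ is bounded, both assertions follow. ∎

*Proof of Theorem 3.1(c).* By (8) and Lemma A.1(iii),

$$\mathcal L(Q)\ge\|\mathbb EZ\|^2+kv/M-2k\Phi_R(\sqrt v).$$

For $v>0$ we have $2\Phi_R(\sqrt v)<v/\eta\le v/M$. So $\mathcal L(Q)>0$ unless $Q=\delta_0$. ∎

### D.5 THE FOUR CONSEQUENCES

Consequence i.) is the case $R\to0$ of Section D.3.

For ii.), bounded $\varepsilon$ gives $v(Q)\to0$. By (4) and part (c), $v(Q)\to1$ also requires $\theta\to0$. Case 1 then gives $v^*\sim\min\{1,\kappa h\}$, which yields the stated condition.

For iii.), only type (b) needs attention. Since $e^u\ge eu$, equation (4) gives $v^*(1+ek/M)\le1$. Equality holds when $u^*=1$, that is, when $\eta=kM/(M+ek)$.

For iv.), we have $F(P,P)=k\Phi_\infty(1)$. The upper bound is the argument of Lemma A.1(iii), and a Gaussian coupling attains it. By (16), the threshold of Theorem 2.1 is $R=I(\rho)+\rho/(1+\rho)$. Since $W_2(U_1,P)=O(1)$, equations (6) and (13) and Lemma A.1(iii) give $B(P)=k\Phi_R(1)+o(k)$. Finally, $\Phi_R(1)=\Phi_\infty(1)$ if and only if $R\ge I(\rho)$.

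## E PROOFS FOR THE AUTOENCODER

*The infimum of (1).* It is clearly at least $\beta\inf L$. By (6), the infimum of $L$ can be approached by non-atomic laws $Q$. Any two non-atomic Borel probability measures on Euclidean spaces are isomorphic modulo null sets. Each such $Q$ is therefore the aggregated posterior of a measurable autoencoder with zero reconstruction error.

Networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure (Hornik, 1991), and we take the activation to be Lipschitz. Approximate first the decoder in $L^2(Q)$ and then the encoder in $L^2(P_X)$. The reconstruction error becomes arbitrarily small, and (6) controls the change in $L$. ∎

*Proof of Theorem 4.1.* Centering preserves both hypotheses, so let $Q$ be centered. Put $r^2=kv$, and let $T,J$ be as in Lemma A.1.

For $t\le1$ we have $A(Q^t)\le t^2A(Q)$, because the KL term is nonnegative. Keeping the optimal coupling gives $B(Q^t)\ge B(Q)-(1-t)T$. Hence

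$$L(Q^t)-L(Q)\le-(1-t^2)A(Q)+2(1-t)T,$$

and (5) implies $A(Q)\le T$. For the sharp loss, $\bar L(Q)-\bar L(\delta_0)\ge A(Q)-2T$. Thus $A(Q)\le jT$, with $j=1$ in (a) and $j=2$ in (b).

By (7) and Lemma A.1(ii),

$$r^2-\eta\ell\le j\,r\sqrt{2\ell}.\tag{19}$$

Solving for $r$ gives both logarithmic bounds. For the Gaussian prior at $\varepsilon=0$, Lemma A.1(iii) gives $kv\le T\le k\sqrt v\,\rho_R$ in case (a). This is $v\le1-M^{-2/k}$.

It remains to prove $r^2\le4jM$. If $r^2\ge\eta M$, then $\eta\ell\le r^2/e$, because $\ell\le M/e$. So (19) gives $r^2\le2j^2\ell/(1-1/e)^2\le4jM$.

Otherwise $\eta>0$ and $u<M$. Since $B(Q)\ge0$, we have $\eta J\le T$. Lemma A.1(ii) then gives $T\le2u$. Moreover,

$$M\big(e^{u^2/(2M)}-1\big)\le\sum_{n\ge1}\frac{u^{n+1}}{2^n\,n!}\le e^u-1,$$

so (9) gives $A(Q)\ge\eta u^2/(2M)$. Therefore $\eta u^2/(2M)\le2ju$, which gives $r^2=\eta u\le4jM$. ∎
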